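# The Price of Stragglers below the Dissimilarity Threshold: Matching Linear Rates for Hybrid Federated Learning with Arbitrary Fixed Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated learning combines a synchronous kernel of fast devices with stragglers whose gradients arrive late. We determine, up to a constant factor, the best asymptotic linear rate of deterministic algorithms for such a network in high dimension. The joint objective is smooth and strongly convex, with a Lipschitz Hessian and a condition number $\kappa$ above a constant. The local objectives need not be convex, and their gradients are exact and $B$-dissimilar. Each device answers every query after its own known, fixed delay. The total weight $\Psi_2$ of the stragglers satisfies $B^2\Psi_2\le\gamma<1$.

If $\psi(s)$ is the weight of the devices with delay above $s$, then the optimal number of rounds per halving of the error is $\Theta(T_\star)$, where

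$$T_\star=\sqrt\kappa\,\exp\left(\frac1\pi\int_1^{T_\star}\arcsin\sqrt{\frac{(B^2-1)\,\psi(s)}{1-\psi(s)}}\;\frac{ds}{s}\right).$$

The constants depend only on $\gamma$. In particular, they do not depend on the number or size of the delays.

## 1 Introduction

In federated learning (FL), a server fits one model to data held by many devices. The devices differ in speed and in the data they hold. Waiting for the slowest one wastes time, while ignoring it loses information.

Li et al. [1] proposed Hybrid Federated Learning (HFL) as a compromise. A synchronous kernel is updated in every round, and an asynchronous updater merges late gradients from the stragglers. They state a convex rate of $\mathcal O(1/(t+\tau))$ in terms of the maximum delay $\tau$, the straggler weight $\Psi_2$ and the dissimilarity $B$. Smoothness and convexity are assumed only for the joint objective. This paper asks how fast any algorithm can be in that setting once sampling noise is removed.

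Two baselines are known. The server can wait for everyone and accelerate, which takes $\mathcal O(\tau\sqrt\kappa)$ rounds per halving of the error. If $B^2\Psi_2\le\gamma<1$, it can also run gradient descent on the kernel alone, which takes $\mathcal O(\kappa)$ rounds. The lower bounds that are linear in $\tau$ [3, 4, 5] delay all useful information, and the condition $B^2\Psi_2<1$ rules this out.

Under the assumptions in the abstract, our contributions are as follows.

- We prove that deterministic algorithms need $\Omega(T_\star)$ rounds per halving, for every delay profile. The hard joint objective is quadratic. If the bound is evaluated at any fixed $B'<B$, the local objectives can also be taken mean-square smooth, uniformly in $\kappa$ and the delays.
- We give an algorithm that needs $\mathcal O(T_\star)$ rounds per halving. This holds from any starting point for a quadratic joint objective, and after an accuracy-independent initial phase otherwise.
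- We deduce that the slowdown $T_\star/\sqrt\kappa$ is a product of fractional powers of the delays. A common delay $\tau$ costs less than $\sqrt\tau$. A polynomial tail $\psi(s)\le\Psi_2s^{-a}$ with $a>0$ costs at most $e^{1/a}$, however large the mean delay is.

**Paper organization.** Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the bounds, and Section 5 evaluates them on examples. Related work is in Section A and all proofs are in Section B.

## 2 Background

### 2.1 FL Objective

There are $N$ devices with weights $p_i>0$ that sum to one. The goal is

$$\min_w\Big\{F(w)=\sum_{i=1}^Np_iF_i(w)\Big\}.$$

Device $i$ has an integer delay $\tau_i\ge1$, known to the server. If it is sent a point $w$ in round $t$, the server can use $F_i(w)$ and $\nabla F_i(w)$ from round $t+\tau_i$ on. A device may be queried in every round, as in the fixed-delay model of [3]. Rounds start at $0$, and $w_T$ denotes the output in round $T$.

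The kernel is $\mathcal S_1=\{i:\tau_i=1\}$. The other devices form the straggler set $\mathcal S_2$, of weight $\Psi_2>0$. Our lower bound allows any fixed number of queries per device and round. Our algorithm broadcasts one point per round.

**Definition 1 (Local dissimilarity [1, 2]).** For $B>1$, the local objectives are $B$-dissimilar if

$$\sum_ip_i\|\nabla F_i(w)\|^2\le B^2\|\nabla F(w)\|^2\quad\text{for all }w.$$

Write $\operatorname{rms}(v_i)=(\sum_ip_i\|v_i\|^2)^{1/2}$ and $b=\sqrt{B^2-1}$. Definition 1 is equivalent to $\operatorname{rms}(\nabla F_i-\nabla F)\le b\|\nabla F\|$.

### 2.2 Design Motivation

Suppose that $B^2\Psi_2<1$. For $s,t\ge1$ define

$$\psi(s)=\sum_{i:\tau_i>s}p_i,\qquad\theta(s)=\arcsin\left(b\sqrt{\frac{\psi(s)}{1-\psi(s)}}\right),\qquad P(t)=\exp\left(\frac1\pi\int_1^t\theta(s)\frac{ds}s\right).$$

The function $\theta$ is nonincreasing, and $\sin^2\theta(1)\le B^2\Psi_2$.

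Consider the weighted average of the replies that have arrived $s$ rounds after a broadcast. By the Cauchy–Schwarz inequality, it differs from $\nabla F$ by at most $\sin\theta(s)\,\|\nabla F\|$. In the language of control theory, a method should therefore keep a phase margin of $\theta(s)$ at frequency $1/s$. Bode's gain–phase relation [11] suggests that this reduces the attainable step over $t$ rounds from order $t^2$ to order

$$\Gamma(t)=t^2/P(t)^2.$$

This heuristic is not used in the proofs.

Since $\theta<\pi/2$, we have

$$\Gamma(1)=1,\qquad\Gamma(ct)\ge c\,\Gamma(t)\quad(c,t\ge1).\tag{1}$$

Hence $\Gamma(t)=\kappa$ has a unique solution $T_\star=T_\star(B)\in[\sqrt\kappa,\kappa]$, which is continuous in $B$.

Let $1=s_0<s_1<\dots<s_m$ be the distinct delays. Put $\theta_j=\theta(s_j)$ and $\Delta_j=\theta_{j-1}-\theta_j$. Then $\theta_m=0$ and

$$P(t)=\prod_{j=1}^m\min\{t,s_j\}^{\Delta_j/\pi}.\tag{2}$$

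## 3 Phase-Matched Hybrid Federated Learning

### 3.1 Outline

Let $g_{i,t}$ be the gradient returned by device $i$ for the broadcast $w_t$. The estimate

$$u_t^j=\frac1{1-\psi(s_j)}\sum_{i:\tau_i\le s_j}p_i\,g_{i,t}$$

becomes available in round $t+s_j$. The synchronous kernel feeds $u_t^0$ to a momentum filter $K$. The asynchronous updater later feeds in each correction $u_t^j-u_t^{j-1}$ through a low-pass filter $H_j$.

### 3.2 Filters

The algorithm has an integer scale $k\ge1$. It also uses the smoothness constant $L$ of $F$ and three constants $M,\eta,\epsilon_0$, which are fixed in Section B.2 and depend only on $\gamma$.

**Momentum and corrections.** With $\zeta=1+1/k-z$ and $\delta_j=1/(M^2s_j)$, let

$$H_j(z)=\frac{\delta_jz^{s_j-1}}{\zeta+\delta_j},\qquad Q_j(z)=\frac{(\zeta+\delta_j/25)^2}{\zeta+1/s_j},\qquad K(z)=\frac\eta L\,\frac{z(2-z)}{\zeta^2}\prod_{j=1}^mQ_j(z)^{2\Delta_j/\pi}.$$

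Powers are defined through the principal logarithm of each linear factor. These functions are analytic near the closed unit disc and have real Taylor coefficients, which we denote by $[\,\cdot\,]_t$.

**Window.** Let $\ell=\lceil k/\epsilon_0\rceil$ and $n=8\ell-7$. Let $\varphi_0,\dots,\varphi_{n-1}>0$ be the coefficients of $(1+z+\dots+z^{\ell-1})^8$, scaled so that $\sum_t\varphi_t^2=1$.

### 3.3 Algorithm Description

**Algorithm 1 (one run from a point $x$).**

1. For $t=0,\dots,n-1$, broadcast
$$w_t=x-\frac1{\varphi_t}\sum_{r<t}\varphi_r\Big([K]_{t-r}\,u_r^0+\sum_{j=1}^m[KH_j]_{t-r}\,(u_r^j-u_r^{j-1})\Big).\tag{3}$$
2. Return $y=\sum_t\varphi_t^2w_t$, and discard replies that are still in transit.

The series $K$ is divisible by $z$, and $KH_j$ is divisible by $z^{s_j}$. Thus (3) uses only replies that have arrived. The next run starts from $y$.

## 4 Convergence Analysis

### 4.1 Assumptions

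**Assumption 1 (Joint objective).** We have $\mu I\preceq\nabla^2F\preceq LI$, with $\kappa=L/\mu$. The Hessian is $L_2$-Lipschitz, and the minimizer satisfies $\|w^\star\|\le R$.

**Assumption 2 (Network).** The local objectives are differentiable and $B$-dissimilar, and $B^2\Psi_2\le\gamma<1$.

The Lipschitz Hessian replaces the Taylor-remainder assumption of [1]. We omit their bounded-gradient assumption, which cannot hold globally under strong convexity. Below, $c$, $C$ and $\kappa_0$ are positive constants that depend only on $\gamma$.

### 4.2 Optimization Analysis

**Theorem 1 (Lower bound).** *Fix weights and delays with $B^2\Psi_2\le\gamma<1$. Let $\kappa\ge\kappa_0$, $1<B'<B$ and $T\ge0$. In every sufficiently large dimension, and for every deterministic algorithm, there are $C^\infty$ local objectives satisfying Assumptions 1 and 2, with $F$ quadratic, such that*

$$\|w_T-w^\star\|\ge\frac R{16}\exp\left(-\frac{C\,T}{T_\star(B')}\right).$$

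*They also satisfy $\operatorname{rms}(\nabla F_i(w)-\nabla F_i(w'))\le\Lambda L\|w-w'\|$, where $\Lambda$ depends only on $B,B',\Psi_2$ and $\gamma$. The same bound holds for randomized algorithms whose queries and output lie in the span of the gradients received so far.*

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, the scale $k$ can be chosen so that Algorithm 1 takes at most $CT_\star$ rounds and has the following properties.*

1. *If $F$ is quadratic, then $\|y-w^\star\|\le\frac14\|x-w^\star\|$ for every $x$.*
2. *In general, $\|y-w^\star\|\le\frac12\|x-w^\star\|$ whenever $\|x-w^\star\|\le r_0$. The radius $r_0>0$ depends only on $\mu,L,L_2,B,\gamma$, the weights and the delays.*

**Corollary 1 (Optimal rate).** *Let $\kappa\ge\kappa_0$ and $0<\varepsilon<R$. Let $T(\varepsilon)$ be the least number of rounds in which deterministic algorithms can guarantee $\|w_T-w^\star\|\le\varepsilon$ under Assumptions 1 and 2, in every dimension. Then*

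$$c\,T_\star\log\frac R{16\varepsilon}\le T(\varepsilon)\le C\,T_\star\log\frac R\varepsilon+T_0,$$

*where $T_0$ does not depend on $\varepsilon$. If $L_2=0$, one can take $T_0=CT_\star$.*

**Discussion.** Theorem 1 covers any deterministic use of the received gradients, including the outer-product compensation in HFL. It also covers $E$ local full-gradient steps per reply, with $T$ replaced by $ET$. To see this, divide each round into $E$ short rounds and charge device $i$ exactly $\tau_i$ short rounds per local step.

Two features of the setting are essential.

- If $B^2\Psi_2\ge1$, one may take $F_i=0$ on $\mathcal S_1$ and $F_i=F/\Psi_2$ on $\mathcal S_2$. With a common straggler delay $\tau$, this is the model of [3], where span methods pay a factor of order $\tau$.
- If the kernel's average objective were also convex and $L$-smooth, one could accelerate on it alone. The lower bound uses the fact that, as in [1], only $F$ is required to be convex.

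## 5 Examples

**One common delay.** If every straggler has delay $\tau$, then (2) gives

$$T_\star=\min\left\{\sqrt\kappa\;\tau^{\theta_0/\pi},\ \kappa^{\pi/(2\pi-2\theta_0)}\right\}.$$

For $B=2$ and $\tau\le\sqrt\kappa$, the slowdown is as follows.

| Straggler weight $\Psi_2$ | $1/13$ | $1/7$ | $1/5$ |
|---|---|---|---|
| $T_\star/\sqrt\kappa$ | $\tau^{1/6}$ | $\tau^{1/4}$ | $\tau^{1/3}$ |

The exponent tends to $1/2$ as $\Psi_2$ approaches the threshold $1/4$.

**Several tiers.** Keep $B=2$ and take three straggler delays $s_1<s_2<s_3\le\sqrt\kappa$. Suppose that the devices with delay at least $s_1$, $s_2$ and $s_3$ have weights $1/5$, $1/7$ and $1/13$. The slowdown is then $s_1^{1/12}s_2^{1/12}s_3^{1/6}$.

For $(s_1,s_2,s_3)=(q^3,q^4,q^6)$ this equals $q^{19/12}$. Reducing the network to a kernel and a single tier gives a lower bound of only $q$, whichever tier is chosen. The hard instance must therefore use all the delay scales together.

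**Heavy tails.** If $\psi(s)\le\Psi_2s^{-a}$ for some $a>0$, then $\theta(s)\le\frac\pi2s^{-a/2}$. Hence $T_\star\le e^{1/a}\sqrt\kappa$. For $a\le1$, such profiles can have arbitrarily large mean delay.

## 6 Conclusion

Below the threshold $B^2\Psi_2=1$, the optimal asymptotic linear rate of deterministic hybrid FL is given by one integral over the delay profile. The result concerns exact gradients and a strongly convex joint objective.

We have not treated sampling noise, non-convex joint objectives or unrestricted randomized algorithms. The upper bound needs every device to accept a query in every round. The local smoothness constant in Theorem 1 may grow as $B'\to B$, so the exact rate under a prescribed bound on that constant remains open.

# Supplementary

## A Related Work

**Delayed gradients.** Arjevani, Shamir and Srebro [3] settle the case of one common delay on quadratics, for span methods. Tyurin and Richtárik [4] and Tyurin [5] show that the slowest worker governs the deterministic term under unrestricted heterogeneity. Tyurin [5] also obtains a straggler-robust, unaccelerated rate for convex local objectives under interpolation and local Polyak–Łojasiewicz conditions. Zhang and Jaillet [6] obtain primal–dual rates that depend on weighted averages of the update periods. The outer-product compensation used in [1] goes back to Zheng et al. [7].

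**Relative gradient errors.** If the stragglers never answer, the kernel is a gradient oracle with relative error. Gannot [8] and Vasin et al. [9] study acceleration with such an oracle. The closest lower bound is that of Vasin and Gasnikov [10]. They perturb a quadratic's gradient by a linear map and use potential theory to rule out the accelerated rate at any fixed error level. We make no priority claim for this special case.

Lemma 2 also uses linear perturbations. It must additionally assign a finite range to each device and divide one dissimilarity budget among all the delays. Lemma 3 then realizes the perturbations by gradients of fixed smooth functions. We know of no earlier matching bounds for a general delay profile under Definition 1.

**Techniques.** Trading gain for phase with fractional powers is due to Bode [11]. Robust-control analysis of gradient methods follows [12, 8]. The geometric minimizer comes from Nesterov's hard instance [13], and the rotation argument is the standard resisting oracle [14]. Lemma 5 produces a proximal step with relative error, in the spirit of [15].

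## B Convergence Analysis

By scaling, we take $L=1$ and $\mu=1/\kappa$. Put $\bar\theta=\arcsin\sqrt\gamma\ge\theta_0$ and $\bar\beta=2\bar\theta/\pi<1$. Unnumbered constants may change from line to line. Auxiliary notation is local to each subsection.

### B.1 Lower Bound

In this subsection, $\theta$, $P$, $\Gamma$ and $T_\star$ are computed with $B'$, and $b'=\sqrt{B'^2-1}<b$. We first build linear vector fields that reveal coordinates slowly. We then turn them into gradients.

The building block is

$$u(x)=3\int_0^1(1-r)^2e^{\mathrm irx}\,dr=X(x)+\mathrm iY(x),$$

where

$$X(x)=\frac{6(x-\sin x)}{x^3},\qquad Y(x)=\frac{6(x^2/2-1+\cos x)}{x^3}.$$

Here $X$ is even, $Y$ is odd, and both are positive for $x>0$.

**Lemma 1.** *For $0<\beta\le\bar\beta$, $\vartheta=\pi\beta/2$ and $x\ge0$, let*

$$I_\beta(x)=\int_0^1t^{\beta-1}\big[\tan\vartheta\,X(tx)-Y(tx)\big]dt.$$

*Then $I_\beta(x)>0$. Moreover, there is $C_0=C_0(\gamma)\ge0$ such that $e^{C_0\beta}I_\beta(x)$ is nondecreasing in $\beta$ for every $x$.*

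*Proof.* Let $f(x)=x^2/2-1+\cos x$, so that $Y/X=f/f'$. Direct expansion gives

$$f'^2-ff''=\big(x\cos(x/2)-2\sin(x/2)\big)^2.$$

Thus $Y/X$ increases strictly from $0$ to $\infty$. It follows that $\tan\vartheta\,X-Y$ changes sign once on $(0,\infty)$, from positive to negative.

The function $u$ is entire. Integration by parts shows that it is $O(1/|x|)$ in the closed upper half-plane. Rotating the contour gives

$$\int_0^\infty t^{\beta-1}u(t)\,dt=e^{\mathrm i\vartheta}\int_0^\infty t^{\beta-1}u(\mathrm it)\,dt,$$

and the last integral is positive. Hence $\int_0^\infty t^{\beta-1}[\tan\vartheta\,X(t)-Y(t)]\,dt=0$. Together with the single sign change, this proves $I_\beta>0$. It also gives

$$I_\beta(x)=\int_1^\infty t^{\beta-1}\big[Y(tx)-\tan\vartheta\,X(tx)\big]dt\qquad(x>0).\tag{4}$$

It remains to show that $|\partial_\beta I_\beta|\le C_0I_\beta$. We have $X\le12/x^2$ and $3/x-12/x^3\le Y\le3/x$. For $x$ above some $x_0(\gamma)$, equation (4) therefore gives $I_\beta(x)\ge2/x$ and $|\partial_\beta I_\beta(x)|\le C/x$.

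For $x\le x_0$, write

$$I_\beta(x)=\frac{\tan\vartheta}\beta+\int_0^1t^{\beta-1}\big[\tan\vartheta\,(X(tx)-1)-Y(tx)\big]dt.$$

The bracket is $O(t)$, so $I_\beta$ and $\partial_\beta I_\beta$ extend continuously to $[0,\bar\beta]\times[0,x_0]$. The extension is positive at $\beta=0$, by (4) for $x>0$ and because $I_0(0)=\pi/2$. Compactness finishes the proof. ∎

Fix an integer $k\ge2$ and put $\rho=1-1/k$. Let $S$ be the cyclic shift $Se_j=e_{j+1}$ on $\mathbb R^d$, and let $D=(I-\rho S)^\top(I-\rho S)$.

**Lemma 2.** *There are real numbers $q_{i,l}$ such that the matrices*

$$M_i=\Big(\sum_{l=1-\tau_i}^{k-1}q_{i,l}S^{-l}\Big)D,\qquad A=\sum_ip_iM_i,\qquad N_i=M_i-A$$

*have the following properties.*

- *(a) $A$ is symmetric, with spectrum in $[1/(C_1\Gamma(k)),\,1]$ for some $C_1=C_1(\gamma)\ge1$.*
- *(b) $\operatorname{rms}(N_ix)\le b'\|Ax\|$ for all $x$.*
- *(c) Every matrix obtained from $N_i$ by setting some entries to zero has operator norm at most $n_i$, where $\operatorname{rms}(n_i)\le\Lambda_0(B',\Psi_2,\gamma)$.*

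*Proof.* **Step 1: weights on the scales.** Extend $\psi$ and $\theta$ to $(0,1)$ by their values at $1$. Put $\beta(t)=2\theta(t)/\pi$. Let $W(t)=P(t)^2$ for $t\ge1$ and $W(t)=t^{\beta(1)}$ for $t<1$. Then $dW=\beta W\,dt/t$ and $W(0)=0$.

On $0<t<\min\{k,s_m\}$, define the measure

$$dv(t)=e^{C_0\beta(t)}\,W(t)\,\frac{dt}t.$$

We claim that

$$\int Y(tx)\,dv\le\int\tan\theta(t)\,X(tx)\,dv\qquad(x\ge0).\tag{5}$$

On an interval $(t_1,t_2)$ where $\beta$ is constant, the right side minus the left side contributes

$$e^{C_0\beta}\big[W(t_2)I_\beta(t_2x)-W(t_1)I_\beta(t_1x)\big].$$

Sum these contributions and group them by endpoint. The endpoint $0$ contributes zero, and the last endpoint contributes a positive amount. At each interior endpoint $\beta$ decreases, so the net contribution is nonnegative by Lemma 1. This proves (5).

**Step 2: sharing each scale among the devices.** Let

$$\xi_i(t)=\frac{\mathbf 1\{\tau_i>\max(t,1)\}}{\psi(t)}-1.$$

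Then $\sum_ip_i\xi_i(t)=0$ and $\operatorname{rms}(\xi_i(t))=b'/\sin\theta(t)$. For real $\omega$, with $X$ and $Y$ evaluated at $t\omega/2$, set

$$f(\omega)=\int\frac{\sin\theta}{\cos^2\theta}\,X\,dv,\qquad f_i(\omega)=f(\omega)+\int\sin\theta\,\big(\tan^2\theta\,X-\mathrm iY\big)\,\xi_i\,dv.$$

Thus $\sum_ip_if_i=f$. Apply Minkowski's inequality to the real and imaginary parts, then (5), and then the triangle inequality in $\mathbb R^2$:

$$\operatorname{rms}(f_i-f)\le b'\left[\Big(\int\tan^2\theta\,X\,dv\Big)^2+\Big(\int\tan\theta\,X\,dv\Big)^2\right]^{1/2}\le b'\int\frac{\tan\theta}{\cos\theta}\,X\,dv=b'f.\tag{6}$$

The measure $(\sin\theta/\cos^2\theta)\,dv$ lies between $c\,dW$ and $C\,dW$. We have $X(x)\ge1/2$ for $|x|\le1$, and $X(x)\le\min\{1,12/x^2\}$ everywhere. Also $W(1)=1$, $W'\le1$ on $(1,\infty)$, and $W$ is constant beyond $s_m$. Therefore

$$c\,W(\min\{k,1/|\omega|\})\le f(\omega)\le C\min\{k,\,1+1/|\omega|\}.\tag{7}$$

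When $\xi_i(t)=-1$, the total integrand of $f_i$ equals $\sin\theta(t)\,u(t\omega/2)$. This is the Fourier transform of a measure on $[0,t/2]$. Otherwise $t<\tau_i$, and the integrand is the transform of a measure on $[-t/2,t/2]$.

Hence $f_i(\omega)=\int e^{\mathrm i\omega r}\,dm_i(r)$ for a finite real signed measure $m_i$. Its support lies in $[0,k/2]$ for a kernel device and in $[-\tau_i/2,k/2]$ for a straggler.

**Step 3: discretization.** Put

$$q_{i,l}=\int(1-|l-r|)_+\,dm_i(r).$$

Since $\lceil a/2\rceil\le a-1$ for integers $a\ge2$, these numbers vanish outside $1-\tau_i\le l\le k-1$. Poisson summation gives

$$q_i(\omega):=\sum_lq_{i,l}e^{\mathrm il\omega}=\sum_{j\in\mathbb Z}\left(\frac{\sin(\omega/2)}{\omega/2+\pi j}\right)^2f_i(\omega+2\pi j).$$

The weights on the right are nonnegative and sum to one. For $|\omega|\le\pi$, the weight of $j=0$ is at least $4/\pi^2$, and $|\omega+2\pi j|\ge|\omega|$ for all $j$. So on $[-\pi,\pi]$, the functions $q_i$ and the real function $q=\sum_ip_iq_i$ satisfy (6), and satisfy (7) with different constants.

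All the matrices are circulant, so (b) follows from Parseval's identity. The eigenvalues of $A$ are values of $|1-\rho e^{\mathrm i\omega}|^2q(\omega)$. The first factor is within absolute constant factors of $k^{-2}+\omega^2$. Since $W(t)/t^2$ is decreasing, (7) places the eigenvalues in $[c/\Gamma(k),C]$. Dividing every $q_{i,l}$ by $C$ gives (a) and preserves (b).

**Step 4: property (c).** The function $u(t\omega/2)$ is the transform of a probability density with total variation $12/t$. Its discretization has $\ell_1$ norm one, and the first difference of that sequence has $\ell_1$ norm at most $\min\{2,12/t\}$. For $t\le k$, multiplication by $D$ therefore leaves coefficients of $\ell_1$ norm at most $C\min\{1,1/t\}$. The same holds for $\bar u$, and hence for $X$ and $Y$.

Let $n_i$ be the $\ell_1$ norm of the coefficients of $N_i$. Minkowski's inequality and $W(t)\le t^{\beta(1)}$ give

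$$\operatorname{rms}(n_i)\le Cb'\int_0^\infty t^{\beta(1)-1}\min\{1,1/t\}\,dt=:\Lambda_0<\infty.$$

Zeroing entries keeps all absolute row and column sums at most $n_i$. This proves (c). ∎

The matrices $M_i$ need not be symmetric, so the fields $M_i(x-x^\star)$ need not be gradients. It is enough to match them on the coordinates that have not yet been revealed.

**Lemma 3.** *Let $\{0\}=V_0\subset V_1\subset\dots\subset V_{T+1}=\mathbb R^d$ be coordinate subspaces. Let $x^\star\notin V_T$ and $F(x)=\frac12\langle x-x^\star,A(x-x^\star)\rangle$. There are $B$-dissimilar $C^\infty$ functions $F_i$ with $\sum_ip_iF_i=F$ such that*

$$\nabla F_i(x)-M_i(x-x^\star)\in V_t\qquad\text{whenever }x\in V_t.\tag{8}$$

*Moreover, $\operatorname{rms}(\|\nabla^2F_i(x)\|)\le\Lambda(B,B',\Psi_2,\gamma)$ for all $x$.*

*Proof.* Let $\Pi_t$ be the projection onto $V_t$. For $1\le j\le T+1$, call $x^{(j)}=(\Pi_j-\Pi_{j-1})x$ the $j$-th block of $x$, and put

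$$a_j=\|x-\Pi_{j-1}x\|,\qquad h_j=\|\nabla F(\Pi_{j-1}x)\|,\qquad G=\|\nabla F(x)\|.$$

We have $h_j>0$ because $x^\star\notin V_T$.

Fix $0<\epsilon\le1/2$ and $\lambda\ge1$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\epsilon e^{-\lambda}]$, equals $0$ on $[\epsilon,\infty)$, and satisfies $|r\chi'(r)|\le2/\lambda$. Let $N_i^-$ keep those blocks of $N_i$ whose row index is larger than their column index. Define

$$Z(x)=\sum_j\chi(a_j/h_j)\,x^{(j)},\qquad y_i(x)=N_i^-x-N_ix^\star,\qquad F_i=F+\langle Z,y_i\rangle.$$

The map $Z$ is $C^\infty$, since $\chi$ is constant near zero. As $\sum_ip_iN_i=0$, we have $\sum_ip_iF_i=F$. Writing $Z'$ for the Jacobian,

$$\nabla F_i=\nabla F+Z'^\top y_i+(N_i^-)^\top Z.\tag{9}$$

**Proof of (8).** Let $x\in V_t$. Then $Z(x)\in V_t$, so $(N_i^-)^\top Z(x)\in V_t$.

For $j>t$, the factor $\chi(a_j/h_j)$ equals one near $x$. For $j\le t$, its derivative at $x$ vanishes in every direction orthogonal to $V_t$. Hence $(I-\Pi_t)Z'^\top=I-\Pi_t$. Finally, $(I-\Pi_t)N_i^-x=(I-\Pi_t)N_ix$. Substituting these facts in (9) proves (8).

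**Dissimilarity.** Call $j$ active if $a_j\le\epsilon h_j$. If no index is active, then $Z=0$ near $x$ and there is nothing to prove. For an active index, $|h_j-G|\le a_j$ gives

$$2G/3\le h_j\le2G,\qquad a_j\le2\epsilon G.$$

Let $J$ be the set of indices with $\epsilon e^{-\lambda}\le a_j/h_j\le\epsilon$. The sequence $a_j$ is nonincreasing and varies by a factor of at most $3e^\lambda$ on $J$. We have $\|x^{(j)}\|^2=a_j^2-a_{j+1}^2$. Bound the last term below by one, and apply $1-r\le\log(1/r)$ to the others:

$$\sum_{j\in J}\frac{\|x^{(j)}\|^2}{a_j^2}\le1+2\log(3e^\lambda)\le2\lambda+4.$$

The gradient of $\chi(a_j/h_j)$ vanishes for $j\notin J$ and has norm at most $4/(\lambda a_j)$ for $j\in J$. Consequently

$$\|Z'\|\le1+4\sqrt{2\lambda+4}/\lambda.$$

Let $\Pi$ project onto the first active block and all later blocks. The values of $Z$ and of its derivatives at $x$ lie in the range of $\Pi$, and $\|Z\|\le\|\Pi x\|\le2\epsilon G$. Also

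$$\Pi y_i=\Pi N_i(x-x^\star)-\Pi(N_i-N_i^-)\Pi x.$$

Lemma 2 gives $\operatorname{rms}(\Pi y_i)\le(b'+2\epsilon\Lambda_0)G$. By (9),

$$\operatorname{rms}(\nabla F_i-\nabla F)\le\Big[\big(1+4\sqrt{2\lambda+4}/\lambda\big)(b'+2\epsilon\Lambda_0)+2\epsilon\Lambda_0\Big]G.$$

Choose $\lambda$ large and $\epsilon$ small, in terms of $b,b'$ and $\Lambda_0$, so that the bracket is at most $b$.

**Smoothness.** For $j\in J$, both $a_j$ and $h_j$ are norms of $1$-Lipschitz affine maps, and both are comparable to $G$. The first two derivatives of $\chi(a_j/h_j)$ are thus $O(1/G)$ and $O(1/G^2)$, with constants depending only on the chosen $\epsilon$, $\lambda$ and $\chi$. Since $\|\Pi x\|\le G$, it follows that $\|Z''\|=O(1/G)$. The bound on the Hessians now follows from

$$\|\nabla^2F_i\|\le1+\|Z''\|\,\|\Pi y_i\|+2\|Z'\|\,n_i.\qquad∎$$

**Proof of Theorem 1.** Take $\kappa_0=4C_1^2$ and $k=\lfloor T_\star/C_1\rfloor\ge2$. By (1), $C_1\Gamma(k)\le\kappa$, so $A$ has spectrum in $[1/\kappa,1]$.

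Let $d=(k+1)(T+1)$ and $V_0=\{0\}$. For $t\ge1$, with indices taken modulo $d$, let

$$V_t=\operatorname{span}\{e_j:-kt\le j\le t-1\}.$$

Then $V_t=\mathbb R^d$ for $t>T$, and $V_T$ omits the coordinates $T,\dots,T+k$.

Let $x^\star$ be the positive multiple of $D^{-1}e_0$ with norm $R$. The entries of $D^{-1}e_0$ are

$$(D^{-1}e_0)_j=\frac1{1-\rho^2}\sum_{l\in\mathbb Z}\rho^{|j+ld|}.$$

They are positive, sum to $k^2$, and are at most $4k$. Hence $\|D^{-1}e_0\|\le2k^{3/2}$. Since $\rho^k\ge1/4$, each omitted entry is at least $k\rho^T/8$. Therefore

$$\operatorname{dist}(x^\star,V_T)\ge\frac R{16}\,\rho^T\ge\frac R{16}\,4^{-T/k}.\tag{10}$$

The form of $M_i$ gives $M_ix^\star\in V_{\tau_i}$ and $M_iV_t\subset V_{t+\tau_i}$. So the functions of Lemma 3 satisfy

$$x\in V_t\quad\Longrightarrow\quad\nabla F_i(x)\in V_{t+\tau_i}.\tag{11}$$

For a span method, induction shows that all its points in round $t$ lie in $V_t$. Then (10) and $k\ge T_\star/(2C_1)$ prove the bound. The mean-square smoothness follows by integrating the Hessian bound along a segment.

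For a general deterministic algorithm, use the local objectives

$$F_i(U^\top w)+\tfrac12\|w-UU^\top w\|^2,$$

where $U$ has $d$ orthonormal columns. This preserves the assumptions and the smoothness bound, and the minimizer is $Ux^\star$.

We choose $U$ as the algorithm runs, treating the output as a point of round $T$. Once the points of round $t$ are known, choose the columns of block $t+1$ orthogonal to all points so far and to all earlier columns. This is possible when the dimension is at least $d$ plus the total number of points.

A point $w$ of round $t$ then has $U^\top w\in V_t$. By (11), the reply of device $i$ depends only on the columns of the first $t+\tau_i$ blocks. These are fixed before that reply is used, so the construction is consistent. Finally,

$$\|w_T-Ux^\star\|\ge\|U^\top w_T-x^\star\|\ge\operatorname{dist}(x^\star,V_T).\qquad∎$$

### B.2 Upper Bound

We now compute all quantities with $B$. Fix

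$$c_1=\frac{1-\sqrt\gamma}3,\qquad c_2=2c_1(1-\bar\beta),\qquad M=\frac{30}{c_1},\qquad\eta=\frac{(1-\bar\beta)^2}{96}.$$

For $|z|\le1$, put $\xi=k|1-z|$ and $\sigma=c_2/(1+\xi)$, and define $a(z)\ge0$ by

$$a(z)^2=\sum_{j=1}^m|1-H_j(z)|^2\,\big(\sin^2\theta_{j-1}-\sin^2\theta_j\big).$$

Lemma 5 will show that $a(z)$ is the relative error left at frequency $z$ after the corrections. The next lemma shows that $K$ tolerates this error with room $\sigma$ to spare.

**Lemma 4.** *For $|z|\le1$ and $0\le\lambda\le1$, we have $a+\sigma\le1$, $1+\lambda K\ne0$, and*

$$\left|\frac{\lambda K}{1+\lambda K}\right|\le\frac1{a+\sigma}.$$

*Proof.* By conjugation, assume that $\operatorname{Im}\zeta\ge0$. Put $\varpi=\pi/2-\arg\zeta$. On the disc, $\operatorname{Re}\zeta\ge1/k+|1-z|^2/2$ and $|1-z|\le|\zeta|\le(1+\xi)/k$. Hence

$$\varpi\ge\frac{\operatorname{Re}\zeta}{|\zeta|}\ge\frac1{1+\xi}+\frac{|1-z|^2}{2|\zeta|}.\tag{12}$$

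**Step 1: one delay.** For $\delta>0$, define $\nu(\delta)\in(0,\pi/2)$ by $\sin\nu(\delta)=|\zeta|/|\zeta+\delta|$. Since $\sin\arg(\zeta+\delta)=\sin\nu(\delta)\cos\varpi$, we have

$$\nu(\delta)-\varpi\le\arg(\zeta+\delta)\le\nu(\delta).$$

Also, $\cot^2\nu(\delta)/\delta=(2\operatorname{Re}\zeta+\delta)/|\zeta|^2$ increases with $\delta$. With $t=\tan\nu(\delta_j)$, these two facts give

$$\frac2\pi\big(\arg Q_j+2\varpi\big)\ge f_j:=\frac2\pi\big(2\arctan(5t)-\arctan(t/M)\big).\tag{13}$$

Put $h_j=\sin\nu(\delta_j)$ and $o_j=\min\{2/t,\,h_j/M^2\}$. We have

$$1-H_j=\frac{\zeta+\delta_j(1-z^{s_j-1})}{\zeta+\delta_j},\qquad|1-z^{s_j-1}|\le\min\{2,s_j|\zeta|\},\qquad\frac{\delta_j}{|\zeta+\delta_j|}\le\frac1t.$$

It follows that $|1-H_j|\le h_j+o_j$.

We bound $f_j$ using $\arctan5\ge1.37$ and the concavity of $\arctan$.

- If $t\le1$, then $f_j\ge\frac2\pi\cdot1.74\,t\ge1.1\,h_j$.
- If $1\le t\le M$, then $f_j\ge\frac2\pi(2.74-\pi/4)\ge1.1\,h_j$.
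- If $t\ge M$, then $f_j\ge1+\big(\frac M2-\frac4{5\pi}\big)/t\ge h_j+\frac M{5t}$.

In all three cases,

$$f_j\ge h_j+Mo_j/10.\tag{14}$$

**Step 2: all delays.** Define step functions by $h(\vartheta)=h_j$ and $o(\vartheta)=o_j$ for $\vartheta\in(\theta_j,\theta_{j-1}]$. The function $h$ is nonincreasing, because $h_j$ increases with $j$.

Let $\Phi(\vartheta)=\int_0^\vartheta h$. Then $\vartheta h(\vartheta)\le\Phi(\vartheta)\le\vartheta$, so concavity of the sine on $[0,\pi]$ gives

$$h(\vartheta)\sin2\vartheta\le\sin2\Phi(\vartheta).$$

Write $\Phi_0=\Phi(\theta_0)\le\bar\theta$ and $O=\int_0^{\theta_0}o\le2/M^2$. Since $o\le h$,

$$a^2\le\int_0^{\theta_0}(h^2+3ho)\sin2\vartheta\,d\vartheta\le\int_0^{\theta_0}(h+3o)\sin2\Phi\,d\vartheta\le\sin^2\Phi_0+6O\sin\Phi_0.$$

Hence $a\le\sin\Phi_0+3O$.

The function $x\mapsto\sin\min\{\pi/2,\Phi_0+x\}$ is concave on $[0,3]$ and equals one at $x=3$. It is therefore at least $\sin\Phi_0+c_1x$ on that interval. Setting

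$$\Theta=\min\left\{\frac\pi2,\ \Phi_0+\frac{MO}{10}+\frac{2(1-\bar\beta)}{1+\xi}\right\},$$

we obtain $1\ge\sin\Theta\ge\sin\Phi_0+3O+\sigma\ge a+\sigma$.

**Step 3: the phase of $K$.** Suppose that $|\zeta|\le(1-\bar\beta)/2$. Since $z(2-z)=1-(1-z)^2$, its argument is at most $\frac\pi2|1-z|^2$ in absolute value. By (12)–(14),

$$\pi+\arg K\ge-\frac\pi2|1-z|^2+2(1-\bar\beta)\varpi+\sum_j\Delta_jf_j\ge\Theta.$$

Also $\arg K\le\pi/2$, because $\arg Q_j\le2\arg\zeta$. Thus $|\arg K|\le\pi-\Theta$. For $\lambda>0$ this gives $|1+1/(\lambda K)|\ge\sin\Theta\ge a+\sigma$. The case $\lambda=0$ is trivial.

If $|\zeta|>(1-\bar\beta)/2$, then $|Q_j|\le4$ gives $|K|\le48\eta/(1-\bar\beta)^2=1/2$. The ratio in the lemma is then at most $1\le1/(a+\sigma)$. ∎

**Lemma 5.** *There is $\epsilon_0=\epsilon_0(\gamma)>0$ with the following property. Let $F$ be quadratic with Hessian $0\preceq A\preceq I$. Run Algorithm 1 with any vectors $g_{i,t}$ that satisfy*

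$$\sum_ip_ig_{i,t}=\nabla F(w_t),\qquad\operatorname{rms}\big(g_{i,t}-\nabla F(w_t)\big)\le b\|\nabla F(w_t)\|.$$

*Then $v=(x-y)/K(1)$ satisfies $\|v-\nabla F(y)\|\le(1-c_2/2)\|\nabla F(y)\|$.*

*Proof.* We identify sequences with their generating functions. Integrals and the norm $\|\cdot\|_2$ refer to the uniform probability measure on the unit circle.

**Step 1: the residual error.** Let $e_i^j=\mathbf 1\{\tau_i\le s_j\}/(1-\psi(s_j))$. For $j\le l$ we have $\sum_ip_ie_i^je_i^l=1/(1-\psi(s_l))$. In the $p$-weighted inner product, the differences $e^j-e^{j-1}$ are therefore mutually orthogonal and have mean zero. Their squared norms are $(\sin^2\theta_{j-1}-\sin^2\theta_j)/b^2$.

Define

$$E(z)=\sum_j\big(H_j(z)-1\big)\sum_t\varphi_t(u_t^j-u_t^{j-1})z^t.$$

The Cauchy–Schwarz inequality over the devices gives

$$\|E(z)\|\le\frac{a(z)}b\operatorname{rms}\Big(\sum_t\varphi_t\big(g_{i,t}-\nabla F(w_t)\big)z^t\Big).$$

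By Parseval's identity, $E=aD$ on the circle for a function $D$ with $\|D\|_2^2\le\sum_t\varphi_t^2\|\nabla F(w_t)\|^2$.

By Lemma 4, the equation

$$G+KA(G+E)=\varphi\,\nabla F(x)\tag{15}$$

has a solution $G$ that is analytic near the closed disc. Since $K(0)=0$, it determines the coefficients of $G$ recursively.

Compare this recursion with (3), using $u_t^m=\nabla F(w_t)$. For $t<n$, induction gives $[G]_t=\varphi_t\nabla F(w_t)$ and $[K(G+E)]_t=\varphi_t(x-w_t)$. Writing $g=\nabla F(y)$ and $\tilde K=K/K(1)$, we conclude that

$$\|D\|_2\le\|G\|_2,\qquad g=\int\bar\varphi\,G,\qquad v=\int\bar\varphi\,\tilde K\,(G+aD).\tag{16}$$

**Step 2: the window is concentrated near $z=1$.** We can write

$$\tilde K=z(2-z)\prod_l\big(1+(1-z)/d_l\big)^{\alpha_l},\qquad d_l\ge1/k,\quad\sum_l|\alpha_l|\le5.$$

Each base has modulus in $[1,1+\xi]$ and logarithm of modulus at most $\xi$. Thus $|\tilde K^{\pm1}-1|\le C\xi(1+\xi)^4$ on the circle. Directly from the definition, $|H_j(z)-H_j(1)|\le2\xi$, and so $|a(z)-a(1)|\le2\xi$.

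Let $\phi=1+\dots+z^{\ell-1}$. Then $\|\phi^8\|_2\ge\ell^8/\sqrt{8\ell}$, and $\|(1-z)^j\phi^8\|_2\le2^j\ell^{7-j}\sqrt\ell$ for $1\le j\le7$. Hence $\|\xi^j\varphi\|_2\le\sqrt8\,(2\epsilon_0)^j$. For $\epsilon_0\le1/2$, it follows that

$$\|\sigma^{-3/2}\varphi\|_2\le C,\qquad\|\sigma^{-3/2}f\varphi\|_2\le C\epsilon_0\tag{17}$$

for each $f\in\{\tilde K-1,\ \tilde K^{-1}-1,\ a-a(1),\ a\tilde K-a(1)\}$.

**Step 3: the energy estimate.** Put $d=\int\bar\varphi D$, $G_\perp=G-\varphi g$ and $D_\perp=D-\varphi d$. Since $\nabla F(x)=g+K(1)Av$, equation (15) becomes

$$G_\perp=-(I+KA)^{-1}KA\,(aD_\perp+r),\qquad r=\varphi\,\big(g+ad-\tilde K^{-1}v\big).$$

Lemma 4 gives $\|G_\perp\|\le(1-\sigma)\|D_\perp\|+\|r\|/\sigma$ at each point of the circle. By convexity of the square,

$$\|G_\perp\|^2\le(1-\sigma)\|D_\perp\|^2+\sigma^{-3}\|r\|^2.\tag{18}$$

Let $\varrho=\|\sigma^{-3/2}r\|_2$ and $X=(\|g\|^2+\varrho^2)^{1/2}$. The inequality in (16) reads $\|d\|^2+\|D_\perp\|_2^2\le\|g\|^2+\|G_\perp\|_2^2$. Combining it with (18) gives

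$$\|d\|^2+\|\sqrt\sigma D_\perp\|_2^2\le X^2.$$

This bound and (18) show that $\|\sqrt\sigma D\|_2$ and $\|\sqrt\sigma G\|_2$ are at most $CX$. By (16), (17) and the Cauchy–Schwarz inequality, the vector

$$e:=g+a(1)d-v=\int\bar\varphi\,(1-\tilde K)\,G+\int\bar\varphi\,\big(a(1)-a\tilde K\big)D$$

has norm at most $C\epsilon_0X$. In particular, $\|v\|\le CX$.

Now write $r=\varphi\,[\,e+(a-a(1))d+(1-\tilde K^{-1})v\,]$. By (17), $\varrho\le C\epsilon_0X$. For small $\epsilon_0$ this implies $X\le(1+C\epsilon_0)\|g\|$. Lemma 4 at $z=1$ gives $a(1)\le1-c_2$. Therefore

$$\|v-g\|\le a(1)\|d\|+\|e\|\le(1-c_2+C\epsilon_0)\|g\|.$$

Choosing $\epsilon_0$ small enough proves the lemma. ∎

**Proof of Theorem 2.** We have $Q_j(1)\ge(25M^2)^{-2}/\min\{k,s_j\}$, so (2) gives $K(1)\ge c\,\Gamma(k)$. By (1), some integer $k\le CT_\star$ satisfies $c_2K(1)\mu/2\ge5$. A run then takes $n\le CT_\star$ rounds.

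If $F$ is quadratic, Lemma 5 gives

$$\|x-w^\star\|+\|y-w^\star\|\ge\|x-y\|\ge\frac{c_2}2K(1)\|\nabla F(y)\|\ge5\|y-w^\star\|.$$

This is part 1.

For part 2, let $A=\nabla^2F(w^\star)$ and $r=\|x-w^\star\|$. In the rest of the proof, $O(\cdot)$ may depend on the parameters listed in the theorem. Each $w_t-x$ is a fixed linear combination of earlier replies, and $\operatorname{rms}(g_{i,t})\le B\|w_t-w^\star\|$. Induction gives $\|w_t-w^\star\|=O(r)$. Hence

$$\|\nabla F(w_t)-A(w_t-w^\star)\|=O(r^2).$$

Define a second run $\tilde w_t$ from $x$, with replies

$$\tilde g_{i,t}=A(\tilde w_t-w^\star)+\lambda_t\big(g_{i,t}-\nabla F(w_t)\big),\qquad\lambda_t=\min\left\{1,\frac{\|A(\tilde w_t-w^\star)\|}{\|\nabla F(w_t)\|}\right\}.$$

Take $\lambda_t=1$ if the denominator is zero. These replies satisfy the hypotheses of Lemma 5 for the quadratic with Hessian $A$ and minimizer $w^\star$. The argument for part 1 gives $\|\tilde y-w^\star\|\le r/4$. Furthermore,

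$$\operatorname{rms}(\tilde g_{i,t}-g_{i,t})\le(1+b)\,\|A(\tilde w_t-w^\star)-\nabla F(w_t)\|\le(1+b)\|\tilde w_t-w_t\|+O(r^2).$$

Induction over the $n$ rounds gives $\|y-\tilde y\|=O(r^2)$. This is at most $r/4$ once $r\le r_0$, for a suitable $r_0>0$. ∎

**Proof of Corollary 1.** By continuity, there is $B'\in(1,B)$ with $T_\star(B')\ge T_\star(B)/2$. Theorem 1 then gives the lower bound.

For the upper bound, first run gradient descent from the origin, waiting for all devices at each step. After a number of rounds that does not depend on $\varepsilon$, the error is at most $\min\{R,r_0\}$. Then repeat Algorithm 1 and apply Theorem 2. If $L_2=0$, the objective is quadratic and the first phase is unnecessary. ∎

## References

[1] X. Li, Z. Qu, B. Tang and Z. Lu. Stragglers are not disaster: A hybrid federated learning algorithm with delayed gradients. arXiv:2102.06329, 2021.

[2] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.

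[3] Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[4] A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.

[5] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[6] J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

[7] S. Zheng et al. Asynchronous stochastic gradient descent with delay compensation. ICML, 2017.

[8] O. Gannot. A frequency-domain analysis of inexact gradient methods. Mathematical Programming, 194:975–1016, 2022.

[9] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

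[10] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[11] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization, 26(1):57–95, 2016.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 184:71–120, 2020.

[15] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization, 23(2):1092–1125, 2013.
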